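# On the Price of an Unknown Reward in Reinforcement Learning with a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the optimal $Q$-function is linear in $d$ features, reward-free reinforcement learning (RL) is exponentially harder than standard RL. Wang et al. [2020] proved this for deterministic systems, and showed that a simulator removes the difficulty there: $dH$ queries suffice for horizon $H$. We determine how much a simulator helps when transitions are random. We assume a suboptimality gap $\rho$, under which $\widetilde O(d^3H^4/\rho^2)$ queries suffice if the reward is known.

Suppose there are $A$ actions and each transition has at most $b\ge2$ outcomes. For fixed $A$ and $b$, reward-free RL remains polynomial, but the degree is exponential in $b$: $\Omega(d^{A^b})$ queries are necessary and $\widetilde O(d^{A^b+1})\,\mathrm{poly}(H,1/\rho)$ are sufficient. For general transitions, the query complexity is
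$$\exp\Big((1+o(1))\sqrt{H\ln A\,\ln(d^2/H)}\Big)$$
in a range of parameters that includes $d=H^c$ for every $c>1/2$, with or without a gap of $1/(2d)$. Thus reward-free RL is exponentially harder than standard RL even when both have a simulator.

## 1 Introduction

In reward-free RL, an agent gathers data before it is told which reward to optimize [Jin et al., 2020]. A basic question is what this delay costs. In linear MDPs, it costs nothing in the dependence on the feature dimension [Wagenmaker et al., 2022].

Wang et al. [2020] found a different picture under the linear $Q^*$ assumption. In deterministic systems, standard RL needs polynomially many episodes while reward-free RL needs $\Omega(2^H)$. With a simulator, however, it is enough to query a basis of the features at each level, and these $dH$ queries serve every reward. This suggests that an unknown reward is costly only because some states are hard to reach.

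Testing this suggestion with random transitions takes some care, since linear $Q^*$ alone is then intractable even for standard RL [Weisz et al., 2021a]. A suboptimality gap makes standard RL with a simulator polynomial [Du et al., 2020], and so isolates the effect of the unknown reward. We ask:

> *When a simulator is available and RL with a known reward is easy, what does it cost to receive the reward only after the queries are made?*

**Our Contributions.** The answer is governed by the number of outcomes of a transition.

| Transitions | Reward-free query complexity | Source |
|---|---|---|
| Deterministic | at most $dH$ | Wang et al. [2020] |
| Deterministic up to a tiny slip probability | $\widetilde\Theta(d^A)$ | Remark 4.1 |
| At most $b\ge 2$ outcomes | $\Omega(d^{A^b})$ and $\widetilde O(d^{A^b+1})$ | Theorems 3.1 and 4.1 |
| Arbitrary | $\exp\big((1+o(1))\sqrt{H\ln A\ln(d^2/H)}\big)$ | Theorem 5.1 |

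The middle rows take $A$, $b$ and the gap to be constants and $H=\Theta(\log^2d)$. For longer horizons their lower bounds persist, and their upper bounds grow polynomially in $H$. Three conclusions follow.

- **A simulator does not make reward-free RL as easy as standard RL.** With two actions, $d=H$ and gap $1/(2d)$, the latter is polynomial and the former takes $2^{\Theta(\sqrt{H\log H})}$ queries.
- **A little randomness is expensive.** With two actions, four outcomes per transition and a constant gap, the exponent of $d$ is between $16$ and $17$. With a known reward it is at most $3$.
- **An inverse-polynomial gap need not help.** For general transitions, our upper bound uses no gap. It matches our lower bound for gap $1/(2d)$, including the leading constant in the exponent.

All our bounds concern queries. We do not claim computational efficiency.

### 1.1 Related Work

Weisz et al. [2021a, 2022] proved exponential lower bounds for linear $Q^*$ with a simulator, using exponentially and polynomially many actions respectively. Their instances have exponentially small gaps and are hard for standard RL. Wang et al. [2021] proved a lower bound with a constant gap, but without a simulator. Zanette [2021] separated batch from online RL in discounted problems, where the batch queries are fixed in advance and the action set grows with $d$. Our lower bounds allow adaptive queries and two actions.

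From Weisz et al. [2022] we take the idea of a game played in rounds, in which wrong guesses of a secret shrink the value at stake. Our new ingredient is that the unseen reward makes the optimal policy *report* how good its guess was. The randomness of a transition determines how many different reports are possible.

On the algorithmic side, multiplying Bellman residuals over actions comes from TensorPlan [Weisz et al., 2021b, 2022], which observes rewards and assumes linear $V^*$ or deterministic transitions. Chen et al. [2022] explore without rewards using differences of hypotheses, under completeness assumptions. Kane et al. [2023] give an $\exp(\widetilde O(\sqrt H))$ algorithm for standard RL with deterministic transitions. Other tools are credited where they are used.

## 2 Preliminaries

### 2.1 Episodic Reinforcement Learning

An MDP has finite disjoint layers $\mathcal S_1,\dots,\mathcal S_{H+1}$, where $\mathcal S_{H+1}$ is one terminal state. The actions are $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$. A pair $z=(s,a)\in\mathcal S_h\times\mathcal A$ has *level* $h$, a reward $r(z)\in[0,1]$, and a distribution $P_z$ on $\mathcal S_{h+1}$. The *branching factor* is the largest support size of any $P_z$.

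The optimal values satisfy
$$Q_h^*(z)=r(z)+\mathbb E_{P_z}V^*_{h+1},\qquad V_h^*(s)=\max_aQ^*_h(s,a),\qquad V^*_{H+1}=0.$$
A policy maps states to actions. It is $\varepsilon$-optimal if its expected return from the initial distribution is within $\varepsilon$ of the optimum.

### 2.2 Linear Function Approximation

The agent knows a feature map $\phi$ into $\mathbb R^d$. Let $\mathcal F_h$ be the space of functions $\langle\phi(\cdot),\theta\rangle$ on $\mathcal S_h\times\mathcal A$, and let $\mathcal F_{H+1}=\{0\}$.

**Assumption 2.1 (Linear $Q^*$).** $Q_h^*\in\mathcal F_h$ for every $h$.

**Assumption 2.2 (Gap).** For a known $\rho\in(0,1]$, each difference $V^*_h(s)-Q_h^*(s,a)$ is either zero or at least $\rho$.

We use two standard facts.

- *Optimal designs* (the Kiefer–Wolfowitz theorem; Lattimore and Szepesvári [2020, Theorem 21.1]). For a space of functions of dimension at most $D$ on a finite set, there is a distribution $\nu$ on at most $D^2$ points such that $\|f\|_\infty^2\le D\,\mathbb E_\nu f^2$ for every $f$ in the space.
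- *Barycentric spanners* [Awerbuch and Kleinberg, 2008]. A finite set of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$.

Our upper bounds need no norm conditions. In the lower bounds we specify only the spaces $\mathcal F_h$. An $L^2(\nu)$-orthonormal basis divided by $\sqrt d$ then gives $\|\phi\|_2\le1$ and $\|\theta_h\|_2\le H\sqrt d$. Dividing the rewards, accuracy and gap by $H$ gives the normalization $\|\theta_h\|_2\le\sqrt d$ of Wang et al. [2020].

### 2.3 Reward-Free RL with a Simulator

In the **exploration phase**, the agent adaptively queries pairs $z$, up to a fixed budget, and receives independent samples from $P_z$. In the **planning phase**, it receives the entire function $r$, for which the assumptions hold. It must then output a policy without further queries. Our upper bounds hold for all such rewards simultaneously. Our lower bounds hold even for one reward fixed before exploration.

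For comparison, we recall why a known reward is easy [Du et al., 2020, Appendix C]. Suppose an optimal policy is known after level $h$. Use rollouts to estimate $Q_h^*$ to accuracy $\rho/(3d)$ on a barycentric spanner. Extrapolation has error at most $\rho/3$, which identifies optimal actions at level $h$. Going through all levels takes $\widetilde O(d^3H^4/\rho^2)$ queries.

## 3 Reward-Free RL with a Bounded Branching Factor

In this section $A$ and the branching factor $b$ are constants, and $J=A^b$. The notation $\widetilde O$ hides logarithmic factors and factors depending only on $J$.

### 3.1 The Algorithm

For a tuple $\Delta=(\Delta_t)_t$ with $\Delta_t\in\mathcal F_t$, write $\|\Delta\|_h=\max_{t\ge h}\|\Delta_t\|_\infty$. For a pair $z$ at level $t$, define
$$E_z(\Delta)=\min_{\alpha:\mathcal S_{t+1}\to\mathcal A}\Big|\Delta_t(z)-\mathbb E_{s'\sim P_z}\Delta_{t+1}(s',\alpha(s'))\Big|.$$
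Define $\widehat E_z$ in the same way using an estimate $\widehat P_z$.

Suppose two linear functions satisfy the Bellman equation at $z$ for the same reward and share a greedy policy. Then their difference $\Delta$ has $E_z(\Delta)=0$. This condition does not involve the reward, so the agent can rule out such differences in advance.

Set
$$D=(2d)^J,\qquad n=5JD\lceil\log_2(8dH)\rceil,\qquad \bar\ell=\lceil\log_4n\rceil,$$
$$\eta_\ell=\frac{2^{-\ell}}{5\sqrt{\bar\ell}\,(4H)^{J}}\quad(0\le\ell\le\bar\ell),\qquad \Lambda=\ln\big(100H(\bar\ell+1)\big)+2d\ln(6/\eta_{\bar\ell}).$$

**Exploration Phase.** Maintain a list $\mathcal D$ of entries $(z,\eta_z,\widehat P_z)$, initially empty. Repeat the following steps while there exist $h$ and $\Delta$ such that
$$\|\Delta\|_h=1,\qquad \widehat E_z(\Delta)\le\eta_z/2\ \text{ for all entries at levels}\ge h. \tag{1}$$

1. Negating $\Delta$ if necessary, start at a pair of level at least $h$ where $\Delta$ equals $1$.
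2. Estimate the transition of the current pair to $\ell_1$ accuracy $1/(2H)$. Among the observed successors and all actions, move to the pair with the largest value of $\Delta$. Continue to level $H+1$.
3. Let $z$ be a pair on this walk after which the value of $\Delta$ drops by at least $1/H$.
4. Draw $\ell_z\in\{0,\dots,\bar\ell\}$ with $\Pr[\ell_z\ge\ell]=\min\{1,\Lambda4^{-\ell}\}$, and put $\eta_z=\eta_{\ell_z}$.
5. Estimate $P_z$ to $\ell_1$ accuracy $\rho\eta_z/(8H)$, and append the entry to $\mathcal D$.

The algorithm aborts if some level accumulates $n$ entries. Each estimate is an empirical distribution of fresh samples, with failure probability at most $1/(100H(H+1)n)$. Since supports have size at most $b$, accuracy $\zeta$ takes $\widetilde O(\zeta^{-2})$ samples.

Estimating every entry to the finest accuracy would cost about $d^{2J}$ queries. Step 4 avoids this, in the spirit of Levin's work investment strategy [Goldreich, 2014].

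**Planning Phase.** Find $Q_t\in\mathcal F_t$ such that, with $V_t=\max_aQ_t(\cdot,a)$, every entry at each level $t$ satisfies
$$\big|Q_t(z)-r(z)-\mathbb E_{\widehat P_z}V_{t+1}\big|\le\rho\eta_z/8. \tag{2}$$
Return a greedy policy $\pi$ for $Q$.

### 3.2 Analysis

**Theorem 3.1.** *With $\widetilde O(d^{J+1}H^{2J+3}/\rho^2)$ queries and probability at least $0.9$, the algorithm returns an optimal policy for every reward satisfying Assumptions 2.1 and 2.2.*

The first lemma, proved in Appendix A, bounds the length of exploration.

**Lemma 3.1.** *With probability at least $0.98$, all estimates have their stated accuracy and the loop ends without aborting.*

The second shows that the collected data suffice.

**Lemma 3.2.** *Suppose (1) has no solution and $Q^*$ satisfies (2). Then every solution of (2) has an optimal greedy policy.*

*Proof.* Let $\Delta=Q-Q^*$. We show that $\|\Delta\|_h<\rho/2$ by backward induction, starting from $\Delta_{H+1}=0$.

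If the claim holds at $h+1$, the gap makes $\pi$ optimal at all levels after $h$. Hence $V_{t+1}(s)-V_{t+1}^*(s)=\Delta_{t+1}(s,\pi(s))$ for $t\ge h$. Subtracting (2) for $Q$ and $Q^*$ gives $\widehat E_z(\Delta)\le\rho\eta_z/4$ for all entries at levels at least $h$. If $\|\Delta\|_h\ge\rho/2$, then $\Delta/\|\Delta\|_h$ solves (1), a contradiction.

Thus $\|\Delta\|_1<\rho/2$, and $\pi$ is optimal. ∎

*Proof of Theorem 3.1.* Accurate estimates imply that $Q^*$ satisfies (2) for every reward, because $0\le V^*\le H$. So the two lemmas give correctness.

There are at most $Hn$ iterations. Since $\mathbb E\,4^{\ell_z}\le(\bar\ell+1)\Lambda=\widetilde O(d)$, each costs $\widetilde O(dH^{2J+2}/\rho^2)$ queries in expectation. Stopping at $50$ times the resulting bound adds at most $0.02$ to the failure probability. ∎

## 4 Lower Bound for a Bounded Branching Factor

**Theorem 4.1.** *Fix $A,b\ge2$ and let $J=A^b$. There is a constant $C$ such that the following holds for $d\ge C$ and $H\ge C\ln^2d$. On MDPs with branching factor at most $b$, linear $Q^*$ and gap $1/8$, finding a $0.1$-optimal policy with probability $0.9$ requires at least $0.4\,(d/4J)^J$ reward-free queries.*

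**Common Structure.** Both of our lower bounds use MDPs indexed by a uniformly random secret $w$ and an independent uniform sign $\sigma$. The states and the spaces $\mathcal F_h$ are fixed. The reward depends on $w$ but not on $\sigma$.

We use rewards in $[-\frac12,\frac12]$, and unspecified rewards are zero. An absorbing state $[y]$, present at each level from $2$ to $H$, pays $y$ at level $H$. We reserve two dimensions of $\mathcal F_h$. One holds the values of the absorbing states. The other holds the constant function, which lets us add $\frac12$ to every reward at the end.

At the initial state, action $0$ leads to a state $(1,+1,\emptyset)$ of value $\sigma/16$. The other actions lead to a state $(1,-1,\emptyset)$ of value $-\sigma/16$. No policy is therefore $0.1$-optimal for both signs.

**Lemma 4.1.** *Let $\mathbf P^{w,\sigma}$ be the law of the exploration transcript, including the algorithm's randomness. Let $\mathbf P^0$ be its law under any fixed reference transitions. The average success probability is at most $\frac12+\mathbb E_{w,\sigma}\mathrm{TV}(\mathbf P^0,\mathbf P^{w,\sigma})$.*

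*Proof.* If the transcript is drawn from $\mathbf P^0$, the planner's whole input is independent of $\sigma$. It then succeeds with probability at most $\frac12$. Changing the law of the transcript adds at most the total variation distance. ∎

**The Secret.** Let $m=\lfloor\log_2(d/2J)\rfloor$. The secret $w\in\{0,1\}^{Jm}$ consists of $J$ blocks of $m$ bits. For a bit string $p$ of length at most $Jm$, let $t(p)$ count the blocks in which $p$ has no disagreement with $w$. Blocks that $p$ has not reached are counted.

Thus $t(\emptyset)=J$, and appending the next bit of $w$ leaves $t$ unchanged. A full string $j\neq w$ has $t(j)<A^b$, so $t(j)$ is determined by its $b$ digits in base $A$. Write $\mathrm{dig}_i(t)=\lfloor t/A^i\rfloor\bmod A$.

We reward the correct digit using few dimensions by the usual fingerprint for equality. Let $\mathcal P$ be the set of the first $8Jm$ primes. For $q\in\mathcal P$, let $t_q(j)$ count the blocks in which $j$ and $w$, read as integers, agree modulo $q$. Put
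$$\psi(j,i,u)=\frac1{4|\mathcal P|}\sum_{q\in\mathcal P}\mathbf 1\{u=\mathrm{dig}_i(t_q(j))\}.$$
Two different blocks agree modulo at most $m$ primes. So $t_q(j)=t(j)$ for at least $7/8$ of $\mathcal P$. Hence $\psi\ge7/32$ when $u=\mathrm{dig}_i(t(j))$, and $\psi\le1/32$ otherwise.

**States, Transitions and Rewards.** There are $K=J^2m$ rounds. Each state carries its round $k$ and a scale $x$, which ranges over the finitely many values generated from $\pm1$ by the rules below.

- *Guess states* $(k,x,p)$ have $|p|<Jm$. Action $a$ appends the bit $\min\{a,1\}$ to $p$, giving $p'$. Its reward is $-\frac14\mathbf 1\{a\ne w_{|p|+1}\}$.
- *Check states* $(k,x,j)$ have $|j|=Jm$, and all their actions are equivalent. If $j=w$, the next state is $[\sigma x/16]$. Otherwise it is $(k,x,j,i)$ with probability $\omega_i=(A-1)A^i/(J-1)$, for $0\le i<b$, and the reward is $-\sum_i\omega_i\psi(j,i,\mathrm{dig}_i(t(j)))$.
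- *Report states* are the states $(k,x,j,i)$. Action $u$ pays $\psi(j,i,u)$ and leads to $(k+1,x_u,\emptyset)$, where
$$x_u=x\cdot\frac u{A-1}\cdot\frac{J-1}J.$$
- *Final states* $(K+1,x,\emptyset)$ lead to $[\sigma\,\mathrm{sign}(x)/16]$ with probability $|x|$, and to $[0]$ otherwise.

This takes $K(Jm+2)+3=O(\ln^2d)$ levels, and the branching factor is at most $b$. At final states, $|x|\le e^{-K/J}\le2^{-Jm}$.

**Optimal Values.** We claim that at all guess, check and final states,
$$V^*(k,x,p)=\frac{\sigma x\,t(p)}{16J}. \tag{3}$$
This is immediate at final states, and we proceed backward.

At a report state, $Q^*=\psi(j,i,u)+\sigma x_u/16$. The second term varies by at most $1/16$ with $u$. So the correct digit is optimal, by a margin of at least $\frac6{32}-\frac1{16}=\frac18$.

At a check state with $j\ne w$, the reward cancels the $\psi$ terms. What remains is
$$\frac{\sigma x}{16}\sum_i\omega_i\frac{\mathrm{dig}_i(t(j))}{A-1}\cdot\frac{J-1}{J}=\frac{\sigma x\,t(j)}{16J}.$$
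For $j=w$, (3) holds by definition.

At a guess state,
$$Q^*=\frac{\sigma x\,t(p')}{16J}-\frac14\mathbf 1\{a\ne w_{|p|+1}\}.$$
The correct bit is optimal by a margin greater than $1/8$, and it preserves $t$. This proves (3) and the gap.

**Feature Extractor.** At guess and check levels, $Q^*$ lies in the span of $\mathbf 1\{a\ne0\}$, $\mathbf 1\{a\ne1\}$, and the $J2^m\le d/2$ functions
$$x\cdot\mathbf 1\{\text{block } i \text{ of } p'\text{ has no disagreement with }v\},\qquad i\le J,\ v\in\{0,1\}^m.$$
Here $p'=j$ at check states.

At report levels, the summand of $\psi$ indexed by $q$ depends on $w$ only through $J$ residues. So $Q^*$ lies in a fixed space of dimension at most $1+\sum_{q\in\mathcal P}q^J=\mathrm{polylog}(d)$. The initial and final levels need one dimension each. For large $d$, Assumption 2.1 therefore holds at every state.

**Proof of Hardness.** In the reference MDP, all check states lead to report states and all final states lead to $[0]$. Couple the real and reference runs until their answers first differ.

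The reference run is independent of $w$. So a query at a check state has $j=w$ with probability $2^{-Jm}$. A query at a final state is answered differently with probability at most $2^{-Jm}$. All other queries are answered identically.

With $N$ queries, the average total variation distance is thus at most $N2^{-Jm}$. Lemma 4.1 gives $N\ge0.4\cdot2^{Jm}\ge0.4\,(d/4J)^J$. ∎

**Remark 4.1 (Tiny slip probabilities).** Suppose each transition has one outcome of probability at least $1-\delta$. The construction above with $b=1$ is random only at final states. Taking $K\ge J^2m$ as large as the horizon allows gives an $\Omega(d^A)$ lower bound with $\delta=e^{-\Omega(H/\ln d)}$.

Conversely, run the algorithm of Section 3 with $b=1$ and one sample per estimate. Suppose
$$\delta\le\min\Big\{\frac{\rho\eta_{\bar\ell}}{8H},\ \frac1{100H(H+1)n}\Big\},$$
a threshold that is at least $\rho(2dH)^{-O(A)}$. With probability $0.99$, every query returns the likely outcome. Lemma 3.1 then applies to the deterministic system of likely outcomes. Also, $Q^*$ satisfies (2), since its residual is at most $H\delta$. So $\widetilde O(d^AH^2)$ queries suffice.

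Both bounds apply when $H$ is a large constant times $\ln^2d$. The $dH$ bound of Wang et al. [2020] is therefore not stable under such slips.

## 5 Reward-Free RL with General Transitions

Let $N(d,H,A,\rho)$ be the smallest reward-free query budget that yields a $0.1$-optimal policy with probability $0.9$ under Assumptions 2.1 and 2.2.

**Theorem 5.1.** *Let $H\to\infty$, with $d\ge H^{1/2+\gamma}$ for a constant $\gamma>0$ and $\ln(Ad)\le H^{o(1)}$. For every $0<\rho\le1/(2d)$,*
$$\ln N(d,H,A,\rho)=(1+o(1))\sqrt{H\ln A\,\ln(d^2/H)}.$$

Appendix B derives this from the two explicit bounds below.

### 5.1 The Algorithm

**Theorem 5.2.** *Let $1\le q\le H$ be an integer and $G=\binom{d+q}{q}^{1/q}$. With*
$$\mathrm{poly}(d,H,1/\varepsilon)\cdot A\,G^{2q+1}\exp\big(\sqrt{2H\ln A\ln G}\big)$$
*queries and probability at least $0.9$, one can return an $\varepsilon$-optimal policy for every reward satisfying Assumption 2.1.*

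The algorithm splits the horizon into blocks. It crosses a block of length $m_k$ using trajectory trees [Kearns et al., 1999], each of which costs at most $A^{m_k}$ queries. Between blocks it extrapolates from a core set, which multiplies errors by at most $\sqrt G$. Block $k$ therefore costs about $A^{m_k}G^k$, and we choose the lengths to equalize these costs. The details are in Appendix B.

### 5.2 The Lower Bound

**Theorem 5.3.** *Let $L\ge1$ and $g_0=d/(2^{14}(L+\ln A))$. If $g_0>1$ and*
$$H\ge\frac{L^2}{2\ln A\ln g_0}+\frac L{\ln A}+\frac{3L}{\ln g_0}+7, \tag{4}$$
*then $N(d,H,A,1/(2d))>e^L$.*

We use the common structure of Section 4. The report is now a comparison with a random threshold, as in the elicitation mechanism of Becker et al. [1964].

**The Code.** Let $n$ be the largest power of $4$ with $n\le d/4$, and let $m_1=\lceil L/\ln A\rceil$. Let $T$ be the smallest power of $4$ with $T^2\ge4nm_1\ln A$.

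Choose vectors $\chi(\ell,a)\in\{\pm1\}^n$ for $\ell\le m_1$ and $a\in\mathcal A$. For an action string $p$, let $v(p)$ be the coordinatewise product of the $\chi(\ell,p_\ell)$, with $v(\emptyset)$ the all-ones vector. We require
$$|\langle v(p),v(p')\rangle|\le T\quad\text{for distinct strings of equal length}. \tag{5}$$
This is a small-bias property [Naor and Naor, 1993].

Appending a common symbol preserves inner products, so it suffices to check length $m_1$. For independent uniform $\chi$, each of fewer than $A^{2m_1}/2$ pairs fails with probability at most $2e^{-T^2/2n}\le2A^{-2m_1}$. A valid choice therefore exists. Condition (5) also gives $|\langle\chi(\ell,a),\chi(\ell,a')\rangle|\le T$ for $a\ne a'$.

**Rounds and Secrets.** Put $g=(n/4T)^2$. From $n>d/16$ and $T^2<64n(L+\ln A)$ we get $g>g_0>1$. Since $n/4T$ is a power of $4$, this implies $T\le n/16$. Set
$$K=\Big\lceil\frac L{\ln g}\Big\rceil+1,\qquad m_k=\Big\lceil\frac{(L-(k-1)\ln g)_+}{\ln A}\Big\rceil,\qquad c_k=\frac1{16}\Big(\frac{4T}n\Big)^{k-1}$$
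for $k\le K$, and set $c_{K+1}=0$. Then $m_K=0$ and
$$c_k^2A^{-m_k}\le e^{-L}/256. \tag{6}$$
Let $s_k=4nc_{k+1}$. For $k<K$, the number $s_k=16Tc_k$ is an integer power of $4$ and is at most $T$. Also $s_K=0$.

Round $k$ has an independent uniform secret $w^k\in\mathcal A^{m_k}$. Within that round, write $t(p)=\langle v(p),v(w^k_1\cdots w^k_{|p|})\rangle$. Then $t(\emptyset)=n$, and appending the correct symbol preserves $t$.

**Thresholds.** Let $U$ be the set of the $4T$ points of $\mathbb Z+\frac12$ in $(-2T,2T)$, and let $F(z)=\frac1{4T}\sum_{u\in U}|z-u|$. On $[-2T,2T]$, the slope of $F$ at $z$ is the integer nearest to $z$, divided by $2T$. Outside this interval, $F(z)=|z|$. Consequently, for $0\le s\le T$,
$$F(z+s)-F(z-s)=\begin{cases}sz/T&z\in\mathbb Z,\ |z|\le T,\\ \pm2s&z=\pm n.\end{cases}\tag{7}$$

**States, Transitions and Rewards.** Each state carries its round $k$ and a sign $x$.

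- *Guess states* $(k,x,p)$ have $\ell=|p|+1\le m_k$. Action $a$ leads to $(k,x,pa)$ and pays $-\frac14\big(1-\langle\chi(\ell,a),\chi(\ell,w^k_\ell)\rangle/n\big)$.
- *Check states* $(k,x,j)$ have $|j|=m_k$, and all their actions are equivalent. The reward is
$$-\frac{F(xt(j)+s_k)+F(xt(j)-s_k)}{16n}.$$
With probability $\frac12$, the next state is $(k,x,j,u)$ for a uniform $u\in U$. With probabilities $\frac14\pm\beta$, it is $[\pm\frac12]$. Here $\beta=\sigma x(c_k-c_{k+1}/2)$ if $j=w^k$, and $\beta=0$ otherwise.
- *Report states* are the states $(k,x,j,u)$. Put $y=1$ for action $0$ and $y=-1$ for the other actions. The reward is $y(xt(j)-u)/(4n)$. The next state is $(k+1,y,\emptyset)$, or $[0]$ if $k=K$.

All rewards lie in $[-\frac12,\frac12]$ and are independent of $\sigma$. The number of levels needed is
$$2+\sum_k(m_k+2)\le3K+1+\frac{L+L^2/(2\ln g)}{\ln A},$$
which is at most $H$ by (4).

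**Optimal Values.** We show by backward induction that at guess and check states,
$$V^*(k,x,p)=\sigma xc_k\,t(p)/n. \tag{8}$$

At a report state,
$$Q^*=\frac{y\,(xt(j)+\sigma s_k-u)}{4n}.$$
The number $xt(j)$ is an integer, and $s_k$ is either an integer or at most $\frac14$. So $|xt(j)+\sigma s_k-u|\ge\frac14$, and the gap is at least $1/(8n)\ge1/(2d)$.

Averaging the optimal values over $u$, the value of a check state is
$$\beta+\sigma\,\frac{F(xt(j)+s_k)-F(xt(j)-s_k)}{16n}.$$
If $j\ne w^k$, then $k<K$ and $|t(j)|\le T$, so by (7) this equals $\sigma xc_kt(j)/n$. If $j=w^k$, then $t(j)=n$, and it equals $\beta+\sigma xc_{k+1}/2=\sigma xc_k$.

At a guess state, $Q^*$ is $\sigma xc_kt(pa)/n$ plus the reward. A wrong symbol loses at least $15/64$ in reward, while the first term varies by at most $8/64$. So the correct symbol is optimal by a margin of at least $7/64$. This proves (8) and the gap.

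**Feature Extractor.** At guess levels, $Q^*$ lies in the span of the coordinates of $xv(pa)$, the coordinates of $\chi(\ell,a)$, and a constant. At check levels, the coordinates of $xv(j)$ suffice. At report levels, we use $y$, $yu$ and the coordinates of $yxv(j)$. Including the reserved dimensions, at most $2n+3\le d$ functions are needed.

**Proof of Hardness.** The reference MDP sets $\beta=0$ everywhere. Since $|\beta|\le c_k\le1/16$, a query at a check state with $j=w^k$ contributes relative entropy
$$-\tfrac14\ln(1-16\beta^2)\le5c_k^2.$$
Other queries contribute nothing. Under $\mathbf P^0$, the queries are independent of the secrets. With $N$ queries, the chain rule and (6) give
$$\mathbb E_{w,\sigma}\mathrm{KL}(\mathbf P^0\,\|\,\mathbf P^{w,\sigma})\le5N\max_kc_k^2A^{-m_k}\le\frac{5Ne^{-L}}{256}.$$
If $N\le e^L$, Pinsker's and Jensen's inequalities bound the average total variation distance by $0.1$. By Lemma 4.1, the success probability is at most $0.6$. ∎

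## 6 Conclusion

An unknown reward remains costly when every state can be queried. With a gap and branching factor $b\ge2$, the cost is polynomial in $d$, with degree between $A^b$ and $A^b+1$. For general transitions it is exponential, with the exponent given by Theorem 5.1. We leave open the remaining factor of $d$ for bounded branching, and whether the same exponent holds for general transitions with a constant gap.

## A Missing Proofs in Section 3

*Proof of Lemma 3.1.* At most $H(H+1)n$ estimates are made, so all are accurate with probability at least $0.99$.

**An event for the random accuracies.** For each level $t$, fix an $\eta_{\bar\ell}/2$-net of the unit ball of $\mathcal F_t\times\mathcal F_{t+1}$ in the maximum norm, of size at most $(6/\eta_{\bar\ell})^{2d}$.

Fix $t$, a net point $\Delta'$ and an index $\ell$. Call an entry at level $t$ *large* if $E_z(\Delta')>2\eta_\ell$. Whether an entry is large is determined before $\ell_z$ is drawn. So the probability that $4^\ell$ large entries occur, and the first $4^\ell$ of them all receive $\ell_z<\ell$, is at most
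$$\big(1-\min\{1,\Lambda4^{-\ell}\}\big)^{4^\ell}\le e^{-\Lambda}.$$
By the choice of $\Lambda$, with probability at least $0.99$ this happens for no triple $(t,\Delta',\ell)$. We work on this event and the event that all estimates are accurate.

**Earlier residuals are small.** Consider an iteration that uses $\Delta$ and adds an entry at level $t$. Then $\|\Delta\|_t\le1$. By (1), every earlier entry at level $t$ satisfies
$$E_z(\Delta)\le\eta_z/2+\rho\eta_z/(8H)\le\eta_z.$$
Let $\Delta'$ be the net point nearest to $(\Delta_t,\Delta_{t+1})$. Since $E_z$ is $2$-Lipschitz, $|E_z(\Delta)-E_z(\Delta')|\le\eta_{\bar\ell}$.

An earlier entry with $\ell_z\ge\ell$ is therefore not large for $(\Delta',\ell)$. By our event, fewer than $4^\ell$ earlier entries are large. Hence fewer than $4^\ell$ have $E_z(\Delta)>3\eta_\ell$, and for $\ell=0$ there are none. Summing over the fewer than $n\le4^{\bar\ell}$ earlier entries at level $t$,
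$$\sum_zE_z(\Delta)^2\le\sum_{\ell=1}^{\bar\ell}4^\ell\cdot9\eta_{\ell-1}^2+9n\eta_{\bar\ell}^2\le45\bar\ell\eta_0^2. \tag{9}$$

**The new residual is large.** The walk goes from value $1$ to value $0$ in at most $H$ steps, so the pair $z$ in Step 3 exists. Under the empirical distribution of Step 2, every action assignment leaves a residual of at least $1/H$ at $z$. Thus
$$E_z(\Delta)\ge1/(2H). \tag{10}$$

**A matrix of low rank.** For $z$ at level $t$, list its successors $s_1,\dots,s_b$ with probabilities $P_1,\dots,P_b$, padding with zero probabilities if needed. Define
$$p_z(\Delta)=\prod_{\alpha\in\mathcal A^b}\Big(\Delta_t(z)-\sum_{i=1}^bP_i\,\Delta_{t+1}(s_i,\alpha_i)\Big).$$
This is a homogeneous polynomial of degree $J$ in at most $2d$ variables. When $\|\Delta\|_t\le1$, we have $E_z(\Delta)^J\le|p_z(\Delta)|\le2^{J-1}E_z(\Delta)\le2^J$.

Suppose level $t$ receives $n$ entries $z_1,\dots,z_n$, in iterations using $\Delta^1,\dots,\Delta^n$. The matrix $M_{ij}=p_{z_j}(\Delta^i)$ has rank at most $D$. With $\tau=(2H)^{-J}$, inequalities (9) and (10) give
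$$|M_{ii}|\ge\tau,\qquad\sum_{j<i}M_{ij}^2\le4^{J-1}\cdot45\bar\ell\eta_0^2\le\tau^2/2.$$

**The potential argument.** We finish as in the eluder dimension bound for linear classes [Russo and Van Roy, 2013]. A barycentric spanner of the columns gives $M_{ij}=\langle y_i,x_j\rangle$ with $x_j\in[-1,1]^D$ and $y_i\in[-2^J,2^J]^D$. Let
$$\lambda=\frac{\tau^2}{2\cdot4^JD},\qquad \Sigma_i=\lambda I+\sum_{j<i}x_jx_j^\top.$$
Then $y_i^\top\Sigma_iy_i\le\tau^2$, so Cauchy–Schwarz gives $x_i^\top\Sigma_i^{-1}x_i\ge1$. The determinant thus at least doubles at each step. Bounding it by the trace gives $2^n\le(1+n/\lambda)^D$.

Writing $X=8dH$, we have $n/\lambda=10J\lceil\log_2X\rceil X^{2J}\le X^{3J+1}$. Therefore $n<5JD\log_2X$, which contradicts the definition of $n$. ∎

## B Missing Proofs in Section 5

### B.1 Proof of Theorem 5.2

**Core sets.** We use the tensor power argument of Barvinok [2014]. The span of $\{f^q:f\in\mathcal F_h\}$ has dimension at most $G^q$. The support $C_h$ of an optimal design for this span has at most $G^{2q}$ points, and
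$$\|f\|_\infty\le\kappa\max_{z\in C_h}|f(z)|\quad\text{for all }f\in\mathcal F_h,\qquad\text{where }\kappa=\sqrt G.$$
By the Hahn–Banach theorem, every pair $(s,a)$ has weights $\beta_z(s,a)$, of $\ell_1$ norm at most $\kappa$, such that $f(s,a)=\sum_{z\in C_h}\beta_z(s,a)f(z)$ for all $f\in\mathcal F_h$.

**Blocks.** Put $L=\ln G+\sqrt{2H\ln A\ln G}$. For $1\le k<L/\ln G$, let $m_k=\lceil(L-k\ln G)/\ln A\rceil$. Comparison with an integral gives
$$\sum_km_k\ge\frac{(L-\ln G)^2}{2\ln A\ln G}=H.$$
We can therefore split the levels into consecutive nonempty blocks $1,\dots,K$, with $K\le H$, such that block $k$ has length at most $m_k$. Note that $A^{m_k}G^k\le Ae^L$.

Let $\xi_k=\varepsilon/(2H^2\kappa^k)$ and $\eta=\xi_K/(16H)$. Take an $\eta$-net of the ball of radius $H$ in $\prod_h\mathcal F_h$, under the maximum norm. Let $\Pi$ contain one greedy policy for each net point, so that $|\Pi|\le(3H/\eta)^{dH}$.

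**Exploration Phase.** Let $h$ lie in block $k$, and let $h'$ be the first level after that block. For each $z\in C_h$, sample $M_k$ independent trees. A tree queries $z$, and then recursively queries every action at each state it obtains before level $h'$. This takes at most $A^{m_k}$ queries. A policy $\pi$ selects one path in each tree, and this path is distributed as a trajectory of $\pi$ from $z$.

**Planning Phase.** Process the blocks backward, starting from $\widehat V_{H+1}=0$. For $z\in C_h$ and $\pi\in\Pi$, average over the trees the reward on the path of $\pi$ plus $\widehat V_{h'}$ at its endpoint. Let $Y(z)$ be the maximum of these averages over $\Pi$. Set
$$\widehat Q_h(s,a)=\sum_{z\in C_h}\beta_z(s,a)Y(z),\qquad\widehat V_h=\max_a\widehat Q_h(\cdot,a).$$
Return the greedy policy.

**Uniform concentration.** Call the reward on a path plus $V^*_{h'}$ at its endpoint the *ideal return*. It lies in $[0,H]$.

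Among the rewards satisfying Assumption 2.1, choose a maximal set $\mathcal R$ whose optimal $Q$-functions are pairwise more than $\eta$ apart. Then $|\mathcal R|\le(3H/\eta)^{dH}$. Every reward satisfying the assumption has its $Q^*$ within $\eta$ of that of a member of $\mathcal R$. By the Bellman equation, the two rewards differ by at most $2\eta$. Their ideal returns on any path thus differ by at most $3H\eta$.

Take
$$M_k=O\big(H^2\xi_k^{-2}\ln(20HG^{2q}|\Pi||\mathcal R|)\big)=G^k\,\mathrm{poly}(d,H,1/\varepsilon).$$
By Hoeffding's inequality, with probability $0.9$ every average ideal return is within $\xi_k/2$ of its mean, for all levels, core pairs, policies in $\Pi$ and rewards in $\mathcal R$. The deviation is then at most $\xi_k/2+6H\eta$ for every reward satisfying Assumption 2.1.

**Error propagation.** The mean ideal return is at most $Q_h^*(z)$ for every policy. It is at least $Q_h^*(z)-2H\eta$ for the policy whose net point is nearest to $Q^*$.

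Let $e_k$ be the largest value of $\|\widehat Q_h-Q_h^*\|_\infty$ in block $k$, and let $e_{K+1}=0$. Replacing $V^*_{h'}$ by $\widehat V_{h'}$ changes each average by at most $e_{k+1}$. Therefore
$$|Y(z)-Q_h^*(z)|\le e_{k+1}+\xi_k/2+8H\eta\le e_{k+1}+\xi_k.$$
It follows that $e_k\le\kappa(e_{k+1}+\xi_k)$, and hence $e_k\le\sum_j\kappa^j\xi_j\le\varepsilon/(2H)$. The greedy policy is thus $\varepsilon$-optimal.

The number of queries is at most $HG^{2q}\max_kM_kA^{m_k}\le\mathrm{poly}(d,H,1/\varepsilon)\,G^{2q}Ae^L$, which is the stated bound. ∎

### B.2 Proof of Theorem 5.1

Let $L_0=\sqrt{2H\ln A\,\ln(d/\sqrt H)}$. The hypotheses give
$$L_0=H^{1/2+o(1)},\qquad L_0/\sqrt H\to\infty,\qquad \ln(d/\sqrt H)\ge\gamma\ln H,\qquad \ln\ln d=o(\ln H).$$

For the upper bound, apply Theorem 5.2 with $\varepsilon=0.1$ and $q=\lceil\sqrt H/\ln d\rceil$. Since $G\le d+1$, the factors before the exponential are at most $\exp(O(\sqrt H))=\exp(o(L_0))$. Since $G\le e(1+d/q)$, we have $\ln G\le(1+o(1))\ln(d/\sqrt H)$. Hence $\ln N\le(1+o(1))L_0$.

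For the lower bound, fix $c\in(0,1)$ and apply Theorem 5.3 with $L=cL_0$. Then $\ln g_0=(1-o(1))\ln(d/\sqrt H)$. The first term of (4) is $(c^2+o(1))H$ and the others are $o(H)$, so (4) holds for large $H$. An instance with gap $1/(2d)$ satisfies Assumption 2.2 for every smaller $\rho$. Thus $\ln N>cL_0$ for large $H$, and $c$ can be taken arbitrarily close to $1$. ∎
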